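# An Extragradient Method with a Damped Barzilai–Borwein Step-Size: Convergence for Monotone Linear Equations without Line Search or Growth Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the relaxed two-step extragradient method in which each step-size is a fixed fraction $\mu$ of the reciprocal of the latest local Lipschitz estimate. There is no line search and no limit on how fast the step-size may grow. An optional upper bound $\sigma$ can be chosen without knowledge of the problem. Our main theorem concerns solvable equations $Ax+c=0$ with $A$ bounded and monotone on a real Hilbert space. For $\mu\le1/10$ and any nonsummable relaxation parameters in $[0,1]$, the iterates converge strongly, provided that $\sigma$ is finite or $A$ has closed range. No symmetry is needed, and closed range gives an explicit dimension-free rate. For normal operators every $\mu<1$ is admissible, whereas a $2\times2$ example diverges with $\mu<0.88$. On nonlinear or box-constrained problems the method can cycle for every $\mu\in(0,1)$. For finite $\sigma$ and $\mu\le1/10$, we prove local convergence at nondegenerate solutions of Lipschitz pseudomonotone variational inequalities on polyhedra. With an explicit choice of the relaxation parameters, we also prove global weak convergence for solvable pseudomonotone equilibrium problems under the usual Lipschitz-type and continuity conditions.

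**MSC:** 47J25; 47H05; 65K15; 65F10

**Keywords:** equilibrium problem; extragradient method; Barzilai–Borwein step-size; monotone linear operator; strong convergence

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [1] is
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall y\in C. \tag{EP}$$
The choice $f(x,y)=\langle G(x),y-x\rangle$ gives a variational inequality, which for $C=\mathbb E$ is the equation $G(x)=0$.

The extragradient method of Korpelevich [2] was extended to (EP) in [3]. Pholasa et al. [4] considered its relaxed form
$$\begin{cases}
y_n=\arg\min\{\lambda_nf(x_n,y)+\frac12\|x_n-y\|^2:y\in C\},\\
z_n=\arg\min\{\lambda_nf(y_n,y)+\frac12\|x_n-y\|^2:y\in C\},\\
x_{n+1}=(1-\beta_n)x_n+\beta_nz_n.
\end{cases}$$
Their step-size $\lambda_{n+1}$ is the minimum of a constant $\sigma$ and a quotient computed from $x_n,y_n,z_n$. It is never compared with $\lambda_n$, so it can recover at once after a short step. However, they choose $\sigma$ below the classical threshold given by the Lipschitz-type constants of $f$, and these constants must therefore be known.

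This leaves a basic question: *can a rule of this form work when $\sigma$ is unrelated to the problem, or absent?* For an equation, the natural rule is
$$\lambda_{n+1}=\min\Big\{\sigma,\ \frac{\mu\|x_n-y_n\|}{\|G(x_n)-G(y_n)\|}\Big\}. \tag{1.1}$$
Here $\lambda_{n+1}$ is fitted to $x_n$ but applied to $x_{n+1}$, for which it may be far too long.

The usual adaptive methods avoid this difficulty with a safeguard. They backtrack [5], keep the step-sizes nonincreasing [6, 7], allow only summable increases [8, 9], or bound the ratio of consecutive step-sizes [10]. For the gradient method on general smooth convex functions, the growth restriction cannot simply be deleted [11].

Lagged step-sizes without such safeguards go back to Barzilai and Borwein [12], and (1.1) is a damped form of the variant in [13]. Raydan [14] proved that the Barzilai–Borwein gradient method converges on symmetric positive definite systems. Later work established R-linear convergence [15] and treated general retards [16] and Hilbert spaces [17]. These results concern self-adjoint operators and rest on a spectral decomposition. For nonsymmetric systems, the analysis in [18] treats two variables, and the method in [19] uses a line search.

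The spectral argument starts from the fact that the lowest eigencomponent is never amplified. This fails for monotone matrices. Let $(Au)_k=u_k-u_{k-1}$ on $\mathbb R^d$, with $u_0=0$. All eigenvalues equal $1$, but $\|u\|/\|Au\|\ge d/\sqrt3$ for $u_k=k$. Thus, for any fixed $\mu$ and large $d$, rule (1.1) with $\sigma=\infty$ can produce a step that is unstable at every eigenvalue.

In this paper we show that one absolute value of $\mu$ nevertheless works in all dimensions.

1. For $\mu\le1/10$ and $\sum\beta_n=\infty$, rule (1.1) gives strong convergence for every solvable bounded monotone linear equation, provided that $\sigma<\infty$ or the operator has closed range (Theorem 3.5). For normal operators every $\mu<1$ works (Theorem 3.6).
2. Restrictions of this kind are needed. The method can diverge for a nonnormal matrix with $\mu<0.88$. For every $\mu\in(0,1)$, it can cycle for an operator with two affine pieces, or for a linear operator on a square (Section 5).
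3. For solvable pseudomonotone equilibrium problems satisfying Assumption 1, with $\sigma<\infty$ and $\mu<1/2$, an explicit choice of $\beta_n>0$ restores global weak convergence (Theorem 3.7). For nondegenerate variational inequalities on polyhedra and $\mu\le1/10$, this choice eventually equals $1$ and the convergence is R-linear (Corollary 4.4).

The first item is the main result. We know of no earlier theorem of Raydan's type covering all monotone matrices. Since the distance to the solution may grow by an arbitrarily large factor, we measure the error after applying a resolvent of $A$ twice. An inequality of Kato [20] then yields a Lyapunov function. We do not claim a better worst-case order than that of a well-tuned constant step-size.

Section 2 collects the tools. Section 3 contains the algorithm and its global analysis. Section 4 treats variational inequalities on polyhedra, and Section 5 gives examples computed in closed form.

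## 2. Preliminaries

We write $EP(f,C)$ for the solution set of (EP), $P_C$ for the metric projection, $N_C$ for the normal cone, and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** A bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$. It satisfies the *Lipschitz-type condition* if there are $c_1,c_2>0$ with
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in C.$$
A bounded linear operator $A$ is *monotone* if $\langle Au,u\rangle\ge0$ for all $u$, and *normal* if $AA^*=A^*A$.

**Lemma 2.2.** [21] *Let $g:C\to\mathbb R$ be convex and lower semicontinuous, and let $x\in\mathbb E$. Then $g+\frac12\|x-\cdot\|^2$ has a unique minimizer $p$ on $C$, and $g(u)-g(p)\ge\langle x-p,u-p\rangle$ for all $u\in C$.*

**Lemma 2.3.** (Opial, see [21]) *Let $S\subset\mathbb E$ be nonempty. If $\lim\|x_n-x\|$ exists for each $x\in S$ and every sequential weak cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

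For a linear operator $A$ and $t>0$, put $T_t=I-tA+t^2A^2$. Part (iii) below is the classical extragradient estimate, and part (iv) is Kato's inequality [20]. Part (v) expresses the familiar view of an extragradient step as an inexact proximal step [22].

**Lemma 2.4.** *Let $A$ be bounded and monotone, and let $u,w\in\mathbb E$, $t>0$ and $\tau\ge0$. Then:*

(i) *$(\ker A)^\perp=\overline{\operatorname{ran}A}$;*

(ii) *$\|(\tau I+A)u\|^2\ge\tau^2\|u\|^2+\|Au\|^2$, and $\tau I+A$ is invertible if $\tau>0$;*

(iii) *$\|T_tu\|^2\le\|u\|^2-t^2\|Au\|^2+t^4\|A^2u\|^2$;*

(iv) *$\|Au\|^2\le2\|u\|\,\|A^2u\|$;*

(v) *$\|T_tu-(I+tA)^{-1}w\|^2\le\|u-w\|^2+t^4\|A^2u\|^2$.*

*Proof.* Since $A+A^*$ is positive semidefinite, $\langle Au,u\rangle=0$ implies $Au=-A^*u$. Hence $\ker A=\ker A^*$, which gives (i). Part (ii) follows by expanding the square and applying the Lax–Milgram theorem.

Put $y=u-tAu$, so that $T_tu=u-tAy=y+t^2A^2u$. Expansion gives
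$$\|T_tu\|^2=\|u\|^2-t^2\|Au\|^2+t^4\|A^2u\|^2-2t\langle Ay,y\rangle,$$
which proves (iii). The right side of (iii) is therefore nonnegative for all $t>0$, and (iv) follows.

For (v), put $p=(I+tA)^{-1}w$ and $h=tA(y-p)$. Then $u-w=(T_tu-p)+h$ and $\langle h,y-p\rangle\ge0$. Thus
$$\|u-w\|^2\ge\|T_tu-p\|^2+2\langle h,t^2A^2u\rangle+\|h\|^2\ge\|T_tu-p\|^2-t^4\|A^2u\|^2.\qquad\blacksquare$$

We work in two settings.

**Assumption 1.** *The set $EP(f,C)$ is nonempty, and:*

- $f_1$. *$f(x,x)=0$ on $C$, and $f$ is pseudomonotone;*
- $f_2$. *$f$ satisfies the Lipschitz-type condition;*
- $f_3$. *$f(\cdot,y)$ is sequentially weakly upper semicontinuous for each $y\in C$;*
- $f_4$. *$f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.*

**Assumption 2.** *We have $C=\mathbb E$ and $f(x,y)=\langle Ax+c,y-x\rangle$, where $A\ne0$ is bounded and monotone and the equation $Ax+c=0$ is solvable.*

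Under Assumption 2 we put
$$L=\|A\|,\qquad\gamma=\inf\{\|Au\|:u\perp\ker A,\ \|u\|=1\}.$$
The number $\gamma$ is positive exactly when $A$ has closed range, which always holds in finite dimensions.

## 3. An Algorithm and Its Convergence Analysis

---

**Algorithm 1** (Relaxed extragradient method with a damped Barzilai–Borwein step-size)

**Initialization:** Choose $x_0\in C$, $\mu\in(0,1)$, $\sigma\in(0,\infty]$ and a finite $\lambda_0\in(0,\sigma]$.

**Step 1:** Compute
$$y_n=\arg\min_{y\in C}\{\lambda_nf(x_n,y)+\tfrac12\|x_n-y\|^2\},$$
and stop if $y_n=x_n$.

**Step 2:** Compute
$$z_n=\arg\min_{y\in C}\{\lambda_nf(y_n,y)+\tfrac12\|x_n-y\|^2\}.$$
Choose $\beta_n\in[0,1]$ and put $x_{n+1}=(1-\beta_n)x_n+\beta_nz_n$.

**Step 3:** With $\Delta_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n)$, put
$$\lambda_{n+1}=\min\Big\{\sigma,\ \mu\|x_n-y_n\|\sqrt{\lambda_n/\Delta_n}\Big\}, \tag{3.1}$$
where $\lambda_{n+1}=\sigma$ if $\Delta_n=0$. Increase $n$ by one and go to Step 1.

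---

If the algorithm stops, then $x_n$ is a solution by Lemma 2.2. We therefore assume that it does not stop. The value $\sigma=\infty$ will be used only in situations where every $\Delta_n$ is positive.

**Lemma 3.1.** *Under Assumption 1 or 2, we have $\lambda_n\Delta_n\ge\|y_n-z_n\|^2$. Moreover, for all $u\in C$,*
$$\|z_n-u\|^2\le\|x_n-u\|^2+2\lambda_nf(y_n,u)-\|x_n-y_n\|^2-\|y_n-z_n\|^2+2\lambda_n\Delta_n. \tag{3.2}$$

*Proof.* By Lemma 2.2, for all $u\in C$,
$$\lambda_n[f(x_n,u)-f(x_n,y_n)]\ge\langle x_n-y_n,u-y_n\rangle, \tag{3.3}$$
$$\lambda_n[f(y_n,u)-f(y_n,z_n)]\ge\langle x_n-z_n,u-z_n\rangle. \tag{3.4}$$
Put $u=z_n$ in (3.3) and add (3.4). This gives
$$\lambda_n[\Delta_n+f(y_n,u)]\ge\langle x_n-y_n,z_n-y_n\rangle+\langle x_n-z_n,u-z_n\rangle. \tag{3.5}$$
The choice $u=y_n$ proves the first claim. Expressing the inner products through norms gives (3.2). ∎

**Remark 3.2.** If $C=\mathbb E$ and $f(x,y)=\langle G(x),y-x\rangle$, then $\Delta_n=\lambda_n\|G(x_n)-G(y_n)\|^2$, so (3.1) is exactly (1.1). Our quotient differs from that of [4], which contains $c_1,c_2$ and has numerator $\mu f(y_n,z_n)$. That numerator can be negative: it equals $-\mu\lambda_n^3\|x_n\|^2$ when $G$ rotates the plane by a right angle.

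The next lemma is the core of the paper. It compares a step-size $\lambda'$ fitted to one vector with the vector obtained after an intervening step of length $\lambda$. No bound is imposed on $\lambda/\lambda'$.

**Lemma 3.3.** *Let $A$ be bounded and monotone. Let $\lambda,\lambda'>0$, $\beta\in[0,1]$ and $\tau\ge0$, with $\lambda\tau\le1/90$, and put $B=\tau I+A$. Suppose that*
$$\lambda'\|B^3u\|\le\tfrac19\|B^2u\|.$$
*Then $u^+=u-\beta\lambda Au+\beta\lambda^2A^2u$ satisfies*
$$(\lambda')^2\|Au^+\|\le\tfrac49\big(\lambda'\|u^+\|+\sqrt\beta\,\lambda\|u\|\big).$$

*Proof.* Replacing $(A,\tau,\lambda)$ by $(\lambda'A,\lambda'\tau,\lambda/\lambda')$, we may assume that $\lambda'=1$. Put
$$r=\sqrt\beta\,\lambda,\qquad b_k=\|B^ku\|,\qquad X=\|u^+\|,\qquad Y=rb_0.$$
We must show that $\|Au^+\|\le\frac49(X+Y)$.

Lemma 2.4(iv) for the monotone operator $B$ gives $b_2^2\le2b_1b_3$ and $b_1^2\le2b_0b_2$. Since $b_3\le b_2/9$, it follows in turn that
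$$b_2\le\tfrac29b_1,\qquad b_1\le\tfrac49b_0,\qquad b_2\le\tfrac8{81}b_0.$$
As $A$ and $B$ commute, Lemma 2.4(ii) gives $\|A^ku\|\le b_k$. Also $\beta\lambda\le r$. Therefore
$$\|Au^+\|\le b_1+rb_2+r^2b_3\le\tfrac49b_0+\tfrac8{81}Y+\tfrac19r^2b_2. \tag{3.6}$$

*Case 1: $r\le2$.* Here $r^2b_2\le\frac{16}{81}Y$. The definition of $u^+$ gives
$$b_0\le X+rb_1+r^2b_2\le X+\tfrac49Y+r^2b_2.$$
Substituting in (3.6), we obtain
$$\|Au^+\|\le\tfrac49X+\tfrac{24}{81}Y+\tfrac59r^2b_2\le\tfrac49X+\tfrac{296}{729}Y\le\tfrac49(X+Y).$$

*Case 2: $r>2$.* Here $b_0\le Y/2$. Writing $A=B-\tau I$, we have
$$u^+=(1+\beta\lambda\tau+\beta\lambda^2\tau^2)u-\beta\lambda(1+2\lambda\tau)Bu+r^2B^2u.$$
Both parentheses are at most $46/45$. Hence
$$r^2b_2\le X+\tfrac{46}{45}(b_0+rb_1)\le X+\tfrac{46}{45}\cdot\tfrac{17}{18}Y\le X+Y.$$
Now (3.6) gives $\|Au^+\|\le\frac19X+\frac{35}{81}Y\le\frac49(X+Y)$. ∎

**Lemma 3.4.** *Let $A$ be bounded, monotone and injective. Let $\beta_n\in[0,1]$ and $\lambda_n>0$, with $\lambda_n\ge\underline\lambda>0$ for $n\ge1$. Suppose that $v_{n+1}=(1-\beta_n)v_n+\beta_nT_{\lambda_n}v_n$, and put*
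$$D_n=\beta_n\lambda_n^2\|Av_n\|^2,\qquad E_n=\beta_n\lambda_n^4\|A^2v_n\|^2.$$
*Assume that there are $\theta_1,\theta_2\ge0$ with $\eta:=\frac12(1-\theta_1-\theta_2)>0$ and*
$$E_{n+1}\le\theta_1D_{n+1}+\theta_2D_n\quad\forall n\ge0. \tag{3.7}$$
*Then the following hold.*

(i) *$\eta\sum_{n\ge0}D_n\le\|v_0\|^2+E_0$.*

(ii) *If $\|Au\|\ge\gamma\|u\|$ for all $u$, where $0\le\gamma\underline\lambda\le1$, then for $n\ge1$,*
$$\|v_n\|^2\le(\|v_0\|^2+E_0)\exp\Big(-\eta\gamma^2\underline\lambda^2\sum_{k=1}^{n-1}\beta_k\Big).$$

(iii) *If $\sum\beta_n=\infty$, then $\|v_n\|\to0$.*

*Proof.* Lemma 2.4(iii) and convexity of the squared norm give
$$\|v_{n+1}\|^2\le\|v_n\|^2-D_n+E_n. \tag{3.8}$$
For $n\ge1$ define $W_n=\|v_n\|^2+(\theta_2+\eta)D_{n-1}$. By (3.7) and (3.8),
$$W_1\le\|v_0\|^2+E_0,\qquad W_{n+1}\le W_n-\eta(D_n+D_{n-1}).$$
Summation proves (i). Under the hypothesis of (ii), we have $D_n+D_{n-1}\ge\beta_n\gamma^2\underline\lambda^2W_n$, and (ii) follows.

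For (iii), fix $m\ge1$ and put $J_k=(I+\lambda_kA)^{-1}$. For $n\ge m$ let
$$U_n=\prod_{k=m}^{n-1}\big((1-\beta_k)I+\beta_kJ_k\big).$$
The factors are nonexpansive and commute with $A$. Lemma 2.4(v), convexity and induction give
$$\|v_n-U_nv_m\|^2\le\sum_{k\ge m}E_k. \tag{3.9}$$
The series $\sum E_k$ converges by (i) and (3.7). It therefore suffices to show that $U_nv_m\to0$, and then to let $m\to\infty$ in (3.9).

The range of $A$ is dense by Lemma 2.4(i), so it is enough to prove that $U_nAh\to0$ for each $h$. Put $h_n=U_nh$. Lemma 2.4(ii) gives $\|J_nh_n\|^2+\|h_n-J_nh_n\|^2\le\|h_n\|^2$. Hence $\sum\beta_n\|h_n-J_nh_n\|^2<\infty$. Moreover,
$$\|h_n-J_nh_n\|=\lambda_n\|J_nAh_n\|\ge\frac{\underline\lambda}{1+\underline\lambda\|A\|}\,\|Ah_n\|.$$
Thus $\sum\beta_n\|Ah_n\|^2<\infty$. The sequence $\|Ah_n\|=\|U_nAh\|$ is nonincreasing and $\sum\beta_n=\infty$, so its limit is zero. ∎

**Theorem 3.5.** *Let Assumption 2 hold and let $0<\mu\le1/10$. Suppose that $\sigma<\infty$ or $A$ has closed range. Let $x^*$ be the solution nearest to $x_0$, and put*
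$$\tau=\frac1{90\sigma},\qquad\underline\lambda=\min\Big\{\sigma,\frac\mu L\Big\},\qquad M=(L+\tau)^2\Big(\frac1{\tau^2+\gamma^2}+\lambda_0^2\Big),$$
*where $\tau=0$ if $\sigma=\infty$. Then, for arbitrary $\beta_n\in[0,1]$, Algorithm 1 satisfies*
$$\|x_n-x^*\|\le M\exp\Big(-\frac{\gamma^2\underline\lambda^2}{20}\sum_{k=1}^{n-1}\beta_k\Big)\|x_0-x^*\|\quad\forall n\ge1, \tag{3.10}$$
$$\sum_{n\ge0}\beta_n\lambda_n^2\|Ax_n+c\|^2\le10M^2\|x_0-x^*\|^2. \tag{3.11}$$
*If $\sum\beta_n=\infty$, then $\{x_n\}$ converges strongly to $x^*$.*

*Proof.* Put $e_n=x_n-x^*$ and $g_n=Ae_n=Ax_n+c$. Then
$$e_{n+1}=(1-\beta_n)e_n+\beta_nT_{\lambda_n}e_n.$$
The solution set is $x^*+\ker A$, so $e_0\perp\ker A$. By Lemma 2.4(i), the space $(\ker A)^\perp$ is invariant under $A$. We restrict to it and so assume that $A$ is injective.

Since the algorithm does not stop, $g_n\ne0$, and hence $Ag_n\ne0$. By Remark 3.2,
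$$\underline\lambda\le\lambda_{n+1}=\min\Big\{\sigma,\frac{\mu\|g_n\|}{\|Ag_n\|}\Big\}. \tag{3.12}$$

As $\tau>0$ or $\gamma>0$, the operator $B=\tau I+A$ is invertible. Define
$$v_n=B^{-2}e_n.$$
Since $B$ commutes with $A$, this sequence satisfies the recursion of Lemma 3.4.

Take $u=Av_n$, so that $B^2u=g_n$. We have $\lambda_k\tau\le1/90$ for all $k$, and (3.12) gives
$$\lambda_{n+1}\|B^3u\|\le\lambda_{n+1}\tau\|g_n\|+\lambda_{n+1}\|Ag_n\|\le\Big(\frac1{90}+\frac1{10}\Big)\|g_n\|=\frac19\|B^2u\|.$$
Apply Lemma 3.3 with $(\lambda,\lambda',\beta)=(\lambda_n,\lambda_{n+1},\beta_n)$, for which $u^+=Av_{n+1}$. Multiplying by $\sqrt{\beta_{n+1}}\le1$, we get
$$\sqrt{E_{n+1}}\le\tfrac49\big(\sqrt{D_{n+1}}+\sqrt{D_n}\big). \tag{3.13}$$
Since $32/81<2/5$, inequality (3.7) holds with $\theta_1=\theta_2=2/5$. Thus $\eta=1/10$.

Finally, Lemma 2.4(ii) gives
$$\|v_0\|\le\frac{\|e_0\|}{\tau^2+\gamma^2},\qquad E_0\le\lambda_0^4\|e_0\|^2.$$
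We also have $\|e_n\|\le(L+\tau)^2\|v_n\|$ and $\|g_n\|\le(L+\tau)^2\|Av_n\|$. All the assertions now follow from Lemma 3.4. ∎

For instance, let $\kappa=L/\gamma<\infty$, $\sigma=\infty$, $\beta_n\equiv1$ and $\lambda_0\le1/\gamma$. Then (3.10) gives
$$\|x_n-x^*\|\le2\kappa^2\exp\Big(-\frac{\mu^2(n-1)}{20\kappa^2}\Big)\|x_0-x^*\|. \tag{3.14}$$
For fixed $\mu$, both occurrences of $\kappa^2$ have the correct order (Example 5.4).

For normal operators, which include those of unconstrained bilinear games, a stronger weight gives the full range of $\mu$.

**Theorem 3.6.** *Let Assumption 2 hold with $A$ normal, and let $0<\mu<1$. Suppose that $\sigma<\infty$ or $A$ has closed range. If $\sum\beta_n=\infty$, then $\{x_n\}$ converges strongly to the solution nearest to $x_0$. The convergence is R-linear if $A$ has closed range and $\inf\beta_n>0$.*

*Proof.* As before, we may assume that $A$ is injective, and (3.12) holds. Put
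$$\tau=\frac\mu\sigma,\qquad\theta_1=\frac{1+\mu^2}2,\qquad\theta_2=\frac{1-\mu^2}4.$$
Since $\theta_1>\mu^2$, there is an integer $m\ge2$ with
$$36^{-2}\theta_2\,\mu^{4-2m}\ge\theta_1^{-m}. \tag{3.15}$$
Let $Q=\max\{(A^*A)^{1/2},\tau\}^m$, defined by functional calculus. This operator is bounded and invertible, and it commutes with $A$. It suffices to verify (3.7) for $v_n=Q^{-1}e_n$ and apply Lemma 3.4.

Fix $n$ and rescale as in Lemma 3.3 so that $\lambda_{n+1}=1$. This only multiplies $Q$ by a constant. With $r=\sqrt{\beta_n}\lambda_n$, we then have $\tau\le\mu$ and $r\tau\le\mu$.

Let $\nu$ be the spectral measure of $A$ associated with $g_n$, in the complexification of $\mathbb E$. By (3.12),
$$\int(|z|^2-\mu^2)\,d\nu(z)\le0. \tag{3.16}$$
Put $q(z)=1-\beta_n\lambda_nz+r^2z^2$ and $\zeta=\max\{|z|,\tau\}$. Then
$$\|A^2v_{n+1}\|^2-\theta_1\|Av_{n+1}\|^2-\theta_2D_n=\int h\,d\nu,$$
where
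$$h(z)=\zeta^{-2m}\big[(|z|^2-\theta_1)|q(z)|^2-\theta_2r^2\big].$$
We claim that
$$h(z)\le K(|z|^2-\mu^2),\qquad K=(1+r)^4\theta_1^{-m}. \tag{3.17}$$

If $\mu^2\le|z|^2\le\theta_1$, then $h(z)\le0$ and the claim is clear.

If $|z|^2>\theta_1$, then $\zeta=|z|$ and $|q(z)|\le(1+r|z|)^2\le(1+r)^2|z|^2/\theta_1$. The claim follows because $m\ge2$.

Now let $|z|<\mu$, and put $s=r|z|$. We use $|q(z)|\ge1-s-s^2$ when $s\le1/2$, $|q(z)|\ge s^2-s-1$ when $s\ge2$, and $r\ge s$ in the remaining range. Since $r\tau<1$ and $\zeta\le1$, these bounds give
$$\max\{|q(z)|,r\}\ge\frac{(1+s)^2}9\ge\frac{(1+r\zeta)^2}{36}\ge\frac{(1+r)^2\zeta^2}{36}.$$
Using $\theta_1-|z|^2\ge\theta_2$, $\zeta\le\mu$ and (3.15), we obtain
$$-h(z)\ge\theta_2\zeta^{-2m}(|q(z)|^2+r^2)\ge36^{-2}\theta_2(1+r)^4\mu^{4-2m}\ge K.$$
This proves (3.17).

By (3.16), we have $\int h\,d\nu\le0$. Multiplication by $\beta_{n+1}\le1$ gives (3.7). ∎

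The value $\mu=1$ cannot be included: for $A=I$, $c=0$ and $\lambda_0=1\le\sigma$, one gets $x_n=x_0$ for all $n$.

We turn to general bifunctions. Examples 5.2 and 5.3 show that some safeguard is now necessary. It can be placed entirely in the relaxation parameter, leaving (3.1) unchanged. We use a summable tolerance, a device familiar from nonmonotone line searches [19]. Fix $\varepsilon_0>0$ and put
$$\delta_n=\max\big\{0,\ 2\lambda_n\Delta_n-\tfrac12\|x_n-y_n\|^2\big\},\qquad\beta_n=\min\Big\{1,\frac{\varepsilon_0}{(n+1)^2\delta_n}\Big\}, \tag{3.18}$$
with $\beta_n=1$ when $\delta_n=0$.

**Theorem 3.7.** *Let Assumption 1 hold, let $\sigma<\infty$ and $0<\mu<1/2$, and choose $\beta_n$ by (3.18). Then $\{x_n\}$ converges weakly to a point of $EP(f,C)$. Moreover, there is $N$ such that any $N$ consecutive indices include one with $\beta_n=1$.*

*Proof.* Put $a_n=\|x_n-y_n\|>0$ and $b_n=\|y_n-z_n\|$. We first bound the step-sizes from below.

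If $b_n>a_n$, take $u=y_n+(a_n/b_n)(z_n-y_n)$. Convexity, $f_2$ and (3.3) give
$$\frac{a_n}{b_n}f(y_n,z_n)\ge f(y_n,u)\ge-\Big(\frac1{\lambda_n}+c_1+c_2\Big)a_n^2.$$
On the other hand, (3.4) at the point $y_n$ gives $-\lambda_nf(y_n,z_n)\ge b_n^2-a_nb_n$. Hence in all cases $b_n\le(2+\sigma(c_1+c_2))a_n$.

By $f_2$, there is therefore a constant $K$ with $\Delta_n\le Ka_n^2$. Thus $\lambda_{n+1}\ge\min\{\sigma,\mu\sqrt{\lambda_n/K}\}$, and induction gives $\lambda_n\ge\min\{\lambda_0,\mu^2/K\}$.

If $\delta_n>0$, then $\lambda_n\Delta_n>a_n^2/4$, so $\lambda_{n+1}<2\mu\lambda_n$. Since $2\mu<1$ and the step-sizes lie in a compact subinterval of $(0,\infty)$, there is $N$ such that any $N$ consecutive indices include one with $\delta_n=0$. At such an index $\beta_n=1$.

Let $x^*\in EP(f,C)$. Pseudomonotonicity gives $f(y_n,x^*)\le0$. By (3.2) and (3.18),
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\beta_n\big(\tfrac12a_n^2+b_n^2\big)+\frac{\varepsilon_0}{(n+1)^2}.$$
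Consequently $\lim\|x_n-x^*\|$ exists and $\sum\beta_n(a_n^2+b_n^2)<\infty$. In particular $\|x_{n+1}-x_n\|\to0$.

Let $x_{n_k}\rightharpoonup\bar x$. Shifting each index by less than $N$, we may assume that $\beta_{n_k}=1$. Then $a_{n_k}$, $b_{n_k}$ and $\Delta_{n_k}$ tend to zero, and $y_{n_k}\rightharpoonup\bar x\in C$. By (3.5) and $f_3$,
$$f(\bar x,u)\ge\limsup_{k\to\infty}f(y_{n_k},u)\ge0\quad\forall u\in C.$$
Lemma 2.3 completes the proof. ∎

## 4. Application to Variational Inequality Problems

Let $f(x,y)=\langle G(x),y-x\rangle$. The two subproblems become
$$y_n=P_C(x_n-\lambda_nG(x_n)),\qquad z_n=P_C(x_n-\lambda_nG(y_n)).$$

**Assumption 3.** *The set $C$ is a polyhedron in $\mathbb R^d$, the map $G:C\to\mathbb R^d$ is $L$-Lipschitz, and $f$ is pseudomonotone.*

Here $\Delta_n=\langle G(x_n)-G(y_n),z_n-y_n\rangle\le\lambda_nL^2\|x_n-y_n\|^2$, so
$$\lambda_{n+1}\ge\min\{\sigma,\mu/L\}. \tag{4.1}$$

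For a solution $x^*$, let $F$ be the face of $C$ whose relative interior $\operatorname{ri}F$ contains $x^*$. Let $V$ be the subspace parallel to $F$. The cone $N_C$ is constant on $\operatorname{ri}F$ and spans $V^\perp$.

**Definition 4.1.** The solution $x^*$ is *nondegenerate* if $-G(x^*)\in\operatorname{ri}N_C(x^*)$ and the map $\widetilde G=P_VG:F\to V$ is differentiable at $x^*$ with invertible derivative.

The following standard argument shows that this is the typical case.

**Lemma 4.2.** *Let $G$ be Lipschitz on a polyhedron $C\subset\mathbb R^d$. For almost every $c\in\mathbb R^d$, all solutions of the variational inequality for $G+c$ are nondegenerate.*

*Proof.* Fix one of the finitely many faces $F$, with normal cone $N_F$. The map $\Phi(x,w)=G(x)+w$ is Lipschitz on the $d$-dimensional set $\operatorname{ri}F\times V^\perp$. A point $x\in\operatorname{ri}F$ is a solution exactly when $-c=\Phi(x,w)$ for some $w\in N_F$.

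If this solution is degenerate, then $w$ lies on the relative boundary of $N_F$, or $\Phi$ is not differentiable at $(x,w)$, or its derivative there is singular. The first two sets are null, the second by Rademacher's theorem, so their Lipschitz images are null. The image of the third is null by the area formula [23]. ∎

**Theorem 4.3.** *Let Assumption 3 hold and let $x^*$ be a nondegenerate solution. Let $\mu\le1/10$, $\sigma<\infty$ and $0<\underline\lambda\le\min\{\sigma,\mu/L\}$. There are $\rho,M',\alpha>0$ with the following property. If $x_0\in C$, $\|x_0-x^*\|\le\rho$, $\lambda_0\in[\underline\lambda,\sigma]$ and $\beta_0=1$, then for arbitrary subsequent $\beta_n\in[0,1]$,*
$$\|x_n-x^*\|\le M'\exp\Big(-\alpha\sum_{k<n}\beta_k\Big)\|x_0-x^*\|.$$

*Proof.* By (4.1), all step-sizes lie in $[\underline\lambda,\sigma]$. With $e_n=x_n-x^*$, nonexpansiveness of $P_C$ gives
$$\|y_n-x^*\|\le(1+\sigma L)\|e_n\|,\qquad\|z_n-x^*\|\le(1+\sigma L)^2\|e_n\|. \tag{4.2}$$

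We first identify the face, as in [24]. The set $\operatorname{ri}F+\operatorname{ri}N_C(x^*)$ is open, and on it $P_C(w)=x^*+P_V(w-x^*)$. It contains the compact segment $\{x^*-\lambda G(x^*):\underline\lambda\le\lambda\le\sigma\}$. Hence $y_n,z_n\in F$ whenever $e_n$ is small enough.

In particular $x_1=z_0\in F$ if $\rho$ is small. This settles the case $V=\{0\}$. Otherwise, whenever $x_n\in F$ and $e_n$ is small, the iteration is that of Algorithm 1 for the equation $\widetilde G=0$, with rule (1.1), and $x_{n+1}\in F$.

Let $A$ be the derivative of $\widetilde G$ at $x^*$. Pseudomonotonicity gives $\langle\widetilde G(x),x-x^*\rangle\ge0$ on $F$. Since $\widetilde G(x^*)=0$, the operator $A$ is monotone. Uniformly in $\lambda_n$ and $\beta_n$, differentiability gives
$$x_n-y_n=\lambda_nAe_n+o(\|e_n\|),\qquad\widetilde G(x_n)-\widetilde G(y_n)=\lambda_nA^2e_n+o(\|e_n\|).$$
As $A$ is invertible and $\mu<1/9$, we have $\lambda_{n+1}\|A^2e_n\|\le\frac19\|Ae_n\|$ for small $e_n$.

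Put $v_n=A^{-2}e_n$, and define $D_n,E_n$ as in Lemma 3.4. Then
$$v_{n+1}=(1-\beta_n)v_n+\beta_nT_{\lambda_n}v_n+\beta_n\,o(\|v_n\|).$$
Invertibility of $A$ gives $\beta_n\|v_n\|=O(\sqrt{D_n})$ and $\beta_n\|v_n\|^2=O(D_n)$. Therefore Lemma 2.4(iii), and Lemma 3.3 with $\tau=0$, yield (3.8) and (3.13) up to errors $o(D_n)$ and $o(\sqrt{D_n})$, respectively.

Consequently there is $r>0$ such that $x_n\in F$ and $\|v_n\|\le r$ imply $x_{n+1}\in F$ and
$$\|v_{n+1}\|^2\le\|v_n\|^2-\tfrac{19}{20}D_n+E_n,\qquad E_{n+1}\le\tfrac25(D_{n+1}+D_n).$$

Put $W_n=\|v_n\|^2+\frac12D_{n-1}$ for $n\ge2$. By (4.2), both $\|v_1\|^2$ and $W_2$ are $O(\|e_0\|^2)$, so they are at most $r^2$ if $\rho$ is small. Induction now gives, for all $n\ge2$, that $x_n\in F$, $\|v_n\|\le r$ and
$$W_{n+1}\le W_n-\tfrac1{20}(D_n+D_{n-1})\le(1-2\alpha\beta_n)W_n,$$
where $\alpha=\frac1{40}\min\{1,\underline\lambda^2\|A^{-1}\|^{-2}\}$. The estimate follows. ∎

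**Corollary 4.4.** *Let Assumption 3 hold, and suppose that solutions exist and are nondegenerate. Let $\mu\le1/10$ and $\sigma<\infty$, and choose $\beta_n$ by (3.18). Then, from every starting point, Algorithm 1 converges R-linearly to a solution, and $\beta_n=1$ for all large $n$.*

*Proof.* Assumption 1 holds with $c_1=c_2=L/2$. By Theorem 3.7, $x_n$ converges to a solution $x^*$, and $\beta_n=1$ at least once in every $N$ iterations. Start Theorem 4.3 at a sufficiently late index with $\beta_n=1$. This gives R-linear convergence.

By (4.2), $\delta_n\le2\sigma^2L^2\|x_n-y_n\|^2$ also decays geometrically. Hence $(n+1)^2\delta_n\le\varepsilon_0$ for all large $n$. ∎

By Lemma 4.2, the corollary applies to $G+c$ for almost every $c$ for which the problem is pseudomonotone and solvable. This includes, for almost every constant term, the box-constrained problem of [4, Example 5.1] written as a variational inequality.

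## 5. Computational Examples

All iterates below are computed exactly. The first example shows that Theorem 3.6 fails without normality.

**Example 5.1.** Let $c=0$, $\beta_n\equiv1$, $\sigma=\lambda_0=1/7$, and
$$A=\begin{pmatrix}16&11\\-11&0\end{pmatrix},\qquad\mu^2=\frac{40613}{205\cdot256}<0.88^2.$$
The matrix is monotone and invertible, and $A^2=16A-121I$. Consequently,
$$T_{1/7}=\tfrac9{49}(A-8I),\qquad(A-8I)^2=-57I,\qquad T_{1/16}=\tfrac{135}{256}I.$$

Choose $x_0$ with $g_0=Ax_0=(2,-5)$. Then $Ag_0=(-23,-22)$, so $\|Ag_0\|^2/\|g_0\|^2=1013/29<49\mu^2$. Thus $\lambda_1=1/7$.

The vector $g_1$ is parallel to $(-13,6)$, whose image under $A$ is $(-142,143)$. Hence $\|Ag_1\|^2/\|g_1\|^2=40613/205$, and $\lambda_2=1/16$.

Since $g_2$ is parallel to $g_0$, we get $\lambda_3=1/7$ and
$$x_3=-\frac{623295}{614656}\,x_0.$$
The pattern repeats, and $\|x_n\|\to\infty$.

**Example 5.2.** Two affine pieces suffice to destroy global convergence. A related example for the gradient method appears in [11]. Let $C=\mathbb R$, $\mu\in(0,1)$, $\beta_n\equiv\beta\in(0,1]$ and $\sigma\in[1,\infty]$. The intermediate value theorem gives $h\in(0,\mu)$ with
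$$h=\frac\mu{1+h}\Big(1-\frac{\mu^2}{1+h}\Big)(1+\mu\beta h).$$
Let $G(x)=1+\mu x$ for $x\ge-\mu$. Extend $G$ continuously and affinely to $x\le-\mu$ so that $G(-1)=-h$. Then $G$ is Lipschitz and strongly monotone.

From $x_0=0$ and $\lambda_0=1$, we obtain
$$y_0=-1,\qquad x_1=\beta h,\qquad\lambda_1=\frac\mu{1+h}.$$
Next, $y_1=x_1-\lambda_1(1+\mu\beta h)\ge-\mu$, so $\lambda_2=1$. The equation for $h$ gives $x_2=0$. The iteration has period two, although $G(0)=1$.

For $\sigma=1$, the product of $\sigma$ and the Lipschitz constant of $G$ tends to $1$ as $\mu\to0$. Thus the failure occurs arbitrarily close to the classical step-size threshold.

**Example 5.3.** Inequality constraints can have the same effect. Let $C=[-1,1]^2$, $G(s,t)=(t,-s)$, $\sigma=2$ and $\beta_n\equiv1$. Given $\mu\in(0,1)$, choose $\ell\in(0,1)$ with $\ell=\mu\sqrt{2-\ell}$.

From $x_0=(1,1)$ and $\lambda_0=\ell$, we obtain $y_0=z_0=(1-\ell,1)$. Hence $\Delta_0=0$ and $\lambda_1=2$. Then
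$$y_1=(-1,1),\qquad z_1=(-1,-1),\qquad\Delta_1=2(2-\ell),\qquad\lambda_2=\ell.$$
Thus $x_2=-x_0$, and the iteration has period four. The only solution is the origin.

**Example 5.4.** We check the order of (3.14). Let $\mu\le1/10$, $\sigma=\infty$, $\beta_n\equiv1$, $c=0$ and $\kappa\ge1/\mu$.

(a) Take $A=\operatorname{diag}(1,\kappa)$, $x_0=(1,\kappa^{-2})$ and $\lambda_0=\mu$. Then $\lambda_1\ge\mu/\sqrt2$. Since $1-t+t^2\ge\frac34t^2$, the second coordinate of $x_2$ is at least $\mu^4\kappa^2/4$. So the error can grow by a factor of order $\kappa^2$ before it decays.

(b) Take $A=R\oplus\kappa R$ on $\mathbb R^4$, where $R$ rotates the plane by a right angle, and let $\lambda_0=(1+\kappa^2)^{-1/2}$. Choose $x_0$ with $\|Ag_0\|/\|g_0\|=\mu/\lambda_0\in[1,\kappa]$.

On both planes, $T_{\lambda_0}$ multiplies squared norms by $1-\kappa^2/(1+\kappa^2)^2$. The quotient $\|Ag_n\|/\|g_n\|$ and the step-size therefore remain constant, and
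$$\|x_n\|^2\ge(1-\kappa^{-2})^n\|x_0\|^2.$$

## 6. Conclusion

With $\mu\le1/10$ and nonsummable relaxation parameters, the extragradient method can use the latest local Lipschitz estimate directly on every solvable monotone linear system in finite dimensions. The same holds for bounded operators on a Hilbert space if the range is closed or the step-sizes have any finite upper bound. For nonlinear or box-constrained problems a safeguard is needed, and the explicit relaxation (3.18) supplies one under Assumption 1.

The constant $1/10$ has not been optimized. The supremum of the constants that can replace it in the convergence assertion of Theorem 3.5 lies between $1/10$ and $0.88$, and its exact value remains open.

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[2] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody 12 (1976) 747–756.

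[3] D.Q. Tran, M.L. Dung, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008) 749–776.

[4] N. Pholasa, N. Pakkaranang, H. ur Rehman, T. Bantaojai, M.J. Khan, W. Chaloemwiriya, Modified explicit self-adaptive two-step extragradient method for equilibrium programming in a real Hilbert space, Thai J. Math. 18 (2020) 1343–1358.

[5] E.N. Khobotov, Modification of the extra-gradient method for solving variational inequalities and certain optimization problems, USSR Comput. Math. Math. Phys. 27 (1987) 120–127.

[6] J. Yang, H. Liu, A modified projected gradient method for monotone variational inequalities, J. Optim. Theory Appl. 179 (2018) 197–211.

[7] D.V. Hieu, P.K. Quy, L.V. Vy, Explicit iterative algorithms for solving equilibrium problems, Calcolo 56 (2019) Article 11.

[8] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020) 491–508.

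[9] Z. Chu, H. Liu, Y. Huang, Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities, arXiv:2610.14839 (2026).

[10] Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020) 383–410.

[11] Y. Malitsky, K. Mishchenko, Adaptive proximal gradient method for convex optimization, Adv. Neural Inf. Process. Syst. 37 (2024).

[12] J. Barzilai, J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[13] Y.H. Dai, M. Al-Baali, X. Yang, A positive Barzilai–Borwein-like stepsize and an extension for symmetric linear systems, in: Numerical Analysis and Optimization, Springer, 2015, 59–75.

[14] M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, IMA J. Numer. Anal. 13 (1993) 321–326.

[15] Y.H. Dai, L.Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, IMA J. Numer. Anal. 22 (2002) 1–10.

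[16] A. Friedlander, J.M. Martínez, B. Molina, M. Raydan, Gradient method with retards and generalizations, SIAM J. Numer. Anal. 36 (1999) 275–289.

[17] B. Azmi, K. Kunisch, Analysis of the Barzilai–Borwein step-sizes for problems in Hilbert spaces, J. Optim. Theory Appl. 185 (2020) 819–844.

[18] Y.H. Dai, L.Z. Liao, D. Li, An analysis of the Barzilai and Borwein gradient method for unsymmetric linear equations, in: Optimization and Control with Applications, Springer, 2005, 183–211.

[19] W. La Cruz, J.M. Martínez, M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, Math. Comp. 75 (2006) 1429–1448.

[20] T. Kato, On an inequality of Hardy, Littlewood, and Pólya, Adv. Math. 7 (1971) 217–218.

[21] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[22] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323–345.

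[23] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

[24] J.V. Burke, J.J. Moré, On the identification of active constraints, SIAM J. Numer. Anal. 25 (1988) 1197–1211.
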